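# The Price of Modularity in Constrained Binary Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal strategy for a constrained binary decision problem thresholds a linear combination of a few functions, such as a conditional risk and a likelihood ratio. This suggests a modular way to learn it: estimate each function from its own data, then tune a few scalars. We determine how much this recipe can lose against the best learner that sees all the data at once. If the constrained problem can be learned jointly with error $\varepsilon$, then separately learned scores achieve error $\tilde O(\varepsilon^{2/3})$ with logarithmically more data. If only one problem with fixed costs is learnable, they achieve $\tilde O(\varepsilon^{1/3})$, even when the functions themselves cannot be estimated. Each score learner depends only on its own statistical model, and no smoothness, convexity, margin or capacity condition is imposed. Both exponents are optimal, even for learners designed for one another and multipliers chosen by an oracle.

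## 1 Introduction

A binary decision making (BDM) problem asks which inputs to accept when the objective and the constraints are integrals of the acceptance probability. Průša and Franc [17] gave a common treatment of many such problems, including selective classification in the presence of out-of-distribution data (SCOD) [19]. Their optimal strategy compares a linear combination of ratios with a threshold, as in the generalized Neyman–Pearson lemma [4]. They argue that this structure splits learning into independent parts: approximate each ratio by a method designed for it, then tune the multipliers on held-out data. Recent methods for SCOD [6, 15] and for combining uncertainty estimates [16] use learned scores in this way.

The structure theorem, however, concerns known distributions. It does not say whether the split is harmless when they must be learned. The standard guarantee bounds the regret of a plug-in strategy by the $L_1$ errors of its scores [15]. This leaves the question open, because a decision can be easy to learn when the underlying functions are hard or impossible to estimate.

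Earlier comparisons need additional structure. Plug-in classifiers attain the minimax rate on classes that satisfy richness or smoothness conditions [20, 1]. Two-stage and end-to-end methods have been compared in parametric and bounded-capacity models [5, 12]. The separation in [3] comes from correlated targets in a nonlinear objective and persists with infinite data, whereas our objectives are linear. Omnipredictors [9, 11] serve many losses and constraints, but they concern one predictor trained against a given benchmark class. For arbitrary models, the best bound we can extract from the literature comes from the probing reduction [13]. It turns joint error $\varepsilon$ at every threshold into modular error $O(\varepsilon^{1/2})$. For a single threshold we know of no earlier bound.

In this paper, we find the optimal exponents: $2/3$ for constrained problems and $1/3$ for a single problem with fixed costs. Thus the modular recipe can learn whatever can be learned jointly, but it can be polynomially less accurate. This happens even though the functions have independent data and their parameters vary freely of one another.

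Section 2 gives examples. Section 3 states the main result, and Section 4 applies it to problems with any number of constraints. The theorems are proved in Appendix A.

## 2 Examples of modular decision making

Let $(\mathcal X,\nu)$ be a known probability space of inputs, and let $f_1,\dots,f_m\colon\mathcal X\to[0,1]$ be unknown measurable functions. A strategy $c\colon\mathcal X\to[0,1]$ accepts $x$ with probability $c(x)$. We write

$$\phi(c)=\int c\,d\nu,\qquad F_i(c)=\int f_i\,c\,d\nu .$$

### 2.1 SCOD with bounded error rates

Let $\nu$ be the in-distribution $p_I$, and let $f_1$ be the conditional risk of a given classifier. Let $f_2=p_O/(Bp_I)$, where $p_O$ is the out-of-distribution (OOD) density and $B$ bounds the likelihood ratio. Then $\phi$ is the true positive rate, $F_1/\phi$ is the selective risk, and $BF_2$ is the false positive rate. The task is to minimize the selective risk under bounds on the two rates [17]. Labeled in-distribution examples carry information about $f_1$, and OOD examples carry information about $f_2$.

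### 2.2 SCOD with fixed costs

If a misclassification, an accepted OOD input and a rejection have prescribed costs [15], the task is to minimize $\lambda_1F_1(c)+\lambda_2F_2(c)-\tau\phi(c)$. Only the sign of $\lambda_1f_1+\lambda_2f_2-\tau$ matters. A model can therefore make this task learnable while leaving the values of $f_1$ and $f_2$ almost unrestricted.

### 2.3 Testing two unknown distributions

Let $f_1$ and $f_2$ be rescaled densities from the same class, each observed through its own sample. Minimizing $F_1(c)-F_2(c)$ gives the test with the smallest sum of error probabilities. The modular recipe estimates both densities and compares the estimates.

### 2.4 Summary

Up to logarithmic factors, the worst-case cost of modularity is as follows.

| Jointly learnable with error $\varepsilon$ | Error of separately learned scores |
|---|---|
| One problem with fixed costs | $\varepsilon^{1/3}$, optimal for three functions |
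| The constrained problem, for all bounds | $\varepsilon^{2/3}$, optimal for two functions |
| The comparison of two functions from one model | $\varepsilon$ |

## 3 Main result

A *model* is a family $\{(f_\theta,P_\theta):\theta\in\Theta\}$. Here $f_\theta\colon\mathcal X\to[0,1]$ is measurable, and $P_\theta$ is the law of a *batch* of training data, for example $n$ labeled examples. We assume only that the laws $P_\theta$ are dominated by one probability measure.

Consider $m$ models. The parameter $\theta=(\theta_1,\dots,\theta_m)$ ranges over the product of their parameter sets, $f_i$ denotes the function indexed by $\theta_i$, and all batches are independent. For $\lambda\in\mathbb R^m$ with $\|\lambda\|_1\le1$ and $\tau\in[-1,1]$, put $h=\sum_i\lambda_if_i-\tau$. The regret of $c$ in minimizing $\int hc\,d\nu$ is

$$\operatorname{Reg}_{\lambda,\tau}(c)=\int\big(h_+c+h_-(1-c)\big)\,d\nu ,\tag{1}$$

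where $h_+$ and $h_-$ are the positive and negative parts of $h$.

A *joint learner* receives one batch from every model and returns a strategy. We call $(\lambda,\tau)$ *$\varepsilon$-learnable* if some joint learner has expected regret at most $\varepsilon$ for every $\theta$. That learner may depend on $(\lambda,\tau)$ and on all the models.

A *score learner* receives data from one model only and returns a function $s_i\colon\mathcal X\to\mathbb R$. The *plug-in strategy* $c_{\lambda,\tau}$ accepts where $\sum_i\lambda_is_i<\tau$ and rejects elsewhere. Throughout, $0<\varepsilon\le1/2$, $\Lambda=\log(2/\varepsilon)$, and $C$ denotes universal constants.

**Theorem 1.** *For every model, every $m$ and every $\varepsilon$, there are two deterministic score learners, each using $K=\lceil128m\Lambda\rceil$ batches, with the following property. Take any $m$ models, any parameter $\theta$ and any finite set $\mathcal W$ of pairs $(\lambda,\tau)$.*

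*(a) Suppose that $(\lambda,t)$ is $\varepsilon$-learnable for every $\lambda$ occurring in $\mathcal W$ and every $t\in[-1,1]$. If each model uses its first learner, then*

$$\mathbb E\max_{(\lambda,\tau)\in\mathcal W}\operatorname{Reg}_{\lambda,\tau}(c_{\lambda,\tau})\le Cm^4(\varepsilon\Lambda)^{2/3}.\tag{2}$$

*(b) Suppose only that every pair in $\mathcal W$ is $\varepsilon$-learnable. If each model uses its second learner, then*

$$\mathbb E\max_{(\lambda,\tau)\in\mathcal W}\operatorname{Reg}_{\lambda,\tau}(c_{\lambda,\tau})\le Cm^4(\varepsilon\Lambda^2)^{1/3}.\tag{3}$$

Informally, a score can be trained once, before anyone knows which other scores it will be combined with or which problem it will serve.

The lower bound applies to a much larger class of procedures. Call a procedure *modular* if it runs one score learner per model and returns a mixture of indicators of open or closed halfspaces in the score vector $(s_1(x),\dots,s_m(x))$. Its score learners may know all the models and the problem, and may share randomness. The halfspaces and mixture weights may be chosen by an oracle that knows $\theta$ and all the data.

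**Theorem 2.** *Let $0<\eta\le1/30$, let $n\ge600\eta^{-1}\log(1/\eta)$, and let $N$ be arbitrary. In each case below there are finite models, whose batches consist of $n$ independent observations, and a pair $(\lambda^*,\tau^*)$ with positive entries, that have the stated properties.*

*(a) Here $m=2$, and one joint learner returns strategies for all pairs with $\mathbb E\sup_{\lambda,\tau}\operatorname{Reg}_{\lambda,\tau}\le6\eta^3$ for every $\theta$. Every modular procedure with $N$ observations per model has $\mathbb E\operatorname{Reg}_{\lambda^*,\tau^*}\ge\eta^2/40$ for some $\theta$.*

*(b) Here $m=3$, and $(\lambda^*,\tau^*)$ is $6\eta^3$-learnable. Every modular procedure with $N$ observations per model has $\mathbb E\operatorname{Reg}_{\lambda^*,\tau^*}\ge\eta/30$ for some $\theta$.*

Since $N$ is arbitrary, no model-independent increase in the amount of data improves either exponent. The loss disappears when the functions being compared obey the same model.

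**Theorem 3.** *Suppose that $((\frac12,-\frac12),0)$ is $\varepsilon$-learnable for two copies of one model. Then this model has a score learner that uses $O(\Lambda)$ batches and satisfies $\mathbb E\int|s-f_\theta|\,d\nu\le C\varepsilon$ for every $\theta$. In particular, all plug-in strategies built from such scores have expected regret at most $C\varepsilon$.*

Related equivalences between deciding and estimating are known under conditions on the class [20] and for specific classes of distributions [7]. Theorem 3 needs no such conditions.

**Proof technique.** If the parameters had independent priors, posterior means would be exactly optimal scores. The difficulty is that a worst-case parameter can make the errors of different scores coincide. Our score learner therefore reports only values that remain plausible after a simulated additional batch. A martingale argument shows that the true value rarely fails this test. It is in the spirit of the pinning lemma [14, 18], but it needs only logarithmically many batches.

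We then replace the reported values by the true ones, one model at a time. If the plug-in decision is wrong, some step of this hybrid argument produces a prior under which every joint learner errs. With a free threshold, one uncertain function suffices at that step. With a fixed threshold, a step can end in a tie, and two uncertain functions are needed. Two always suffice, which is why the exponents do not deteriorate with $m$.

The lower bounds use the fact that checking a candidate feature can be much easier than finding it. The data of one model supply the candidate, and the data of another model check it.

**Extensions.** The score learners are obtained through a minimax argument, and we make no claim about their running time. We have not optimized the logarithms or the powers of $m$. It remains open whether Theorem 1 extends to an unknown input distribution $\nu$.

## 4 General tasks

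In this section, the data of model $i$ are independent observations. Each contains a pair $(X,Y)$ with $Y\in[0,1]$ and $\mathbb E[Yc(X)]=F_i(c)$ for all $c$. In Section 2.1, these pairs are an in-distribution input with its loss, and an OOD input with $Y=1/B$.

**Problem 1:** Given $\delta,\sigma_2,\dots,\sigma_m\in[0,1]$, solve

$$\min_cF_1(c)\quad\text{s.t.}\quad\phi(c)\ge\delta,\qquad F_i(c)\le\sigma_i\quad(i=2,\dots,m).\tag{4}$$

This is the extended formulation (23) of [17], with bounded ratios. We treat the objective as one more bound. A *target* is a vector $b=(\delta,\sigma_1,\dots,\sigma_m)\in[0,1]^{m+1}$, and its violation by $c$ is

$$V_b(c)=\max\{0,\ \delta-\phi(c),\ F_1(c)-\sigma_1,\dots,F_m(c)-\sigma_m\}.$$

The target is *attainable* if some strategy has violation zero. When $\sigma_1$ is the optimal value of (4), $V_b$ measures both the excess objective and the infeasibility.

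**Corollary 1.** *Let $n\ge m\Lambda/\varepsilon^2$. Suppose that every target $b$ has a joint learner that uses $n$ observations per model and satisfies $\mathbb EV_b\le\varepsilon$ whenever $b$ is attainable. Then $O(m\Lambda n)$ observations per model suffice to learn the scores separately and to tune strategies $c_b$ with*

$$\mathbb E\sup_{b\text{ attainable}}V_b(c_b)\le Cm^4(\varepsilon\Lambda)^{2/3}.$$

*Each $c_b$ is a mixture of at most $m+1$ plug-in strategies. The exponent $2/3$ cannot be improved, even for $m=2$.*

*Proof.* We first show that every $(\lambda,t)$ with $\lambda\ge0$ is $C\varepsilon$-learnable from $2n$ observations per model. For $t\le0$, the strategy $c=0$ is optimal. For $t>0$, let $c^*$ be optimal. Round $\phi(c^*)$ down and each $F_i(c^*)$ up to a grid of mesh $1/\lceil1/\varepsilon\rceil$. The resulting target $b$ is attainable, and every $c$ satisfies

$$\operatorname{Reg}_{\lambda,t}(c)\le2\big(V_b(c)+\varepsilon\big).$$

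Run the joint learners of all grid targets on $n$ observations. Select the output with the smallest empirical value of $\sum_i\lambda_iF_i-t\phi$ on the other $n$. There are $\exp(O(m\Lambda))$ candidates, so by Hoeffding's inequality the selection costs $O(\varepsilon)$ in expectation.

Let $\mathcal W$ be an $\varepsilon$-net, in the $\ell_1$ norm, of the simplex $\{\lambda\ge0,\ \tau\ge0,\ \|\lambda\|_1+\tau=1\}$. We can take $|\mathcal W|\le(3/\varepsilon)^{m+1}$. Apply Theorem 1(a) with $C\varepsilon$ in place of $\varepsilon$, and let $R$ be the maximum regret in (2). If $C\varepsilon>1/2$, there is nothing to prove.

Fix an attainable target. The weighted violation

$$\sum_i\lambda_i\big(F_i(c)-\sigma_i\big)+\tau\big(\delta-\phi(c)\big)$$

is at most $R$ when $(\lambda,\tau)\in\mathcal W$ and $c=c_{\lambda,\tau}$. It is 1-Lipschitz in the weights. Hence every point of the simplex has a plug-in strategy with weighted violation at most $R+\varepsilon$. By the minimax theorem, a mixture of these strategies has $V_b\le R+\varepsilon$.

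Estimate all the values $F_i(c_{\lambda,\tau})$ on $n$ held-out observations. The largest estimation error has expectation $O(\varepsilon)$. Let $c_b$ be a mixture that minimizes the largest of the $m+1$ empirical violations. This is a matrix game with $m+1$ columns, so a mixture of at most $m+1$ strategies is optimal. The upper bound follows.

For the lower bound, take the models of Theorem 2(a) with $n$ large. The tuning step just described, applied to the strategies of the joint learner, meets every attainable target with expected violation $O(\eta^3)$. Now let $c^*$ be optimal for $(\lambda^*,\tau^*)$, and put $b=(\phi(c^*),F_1(c^*),F_2(c^*))$. Then $\operatorname{Reg}_{\lambda^*,\tau^*}\le2V_b$. Every modular procedure therefore has $\mathbb EV_b\ge\eta^2/80$ for some $\theta$. $\square$

**Problem 2:** Given $\delta>0$ and $r_1,\dots,r_m\in[0,1]$, find $c$ with $\phi(c)\ge\delta$ and $F_i(c)/\phi(c)\le r_i$ for all $i$.

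This covers bounds on the selective risk and on the precision. As observed in [17], a feasible strategy can be scaled down to coverage exactly $\delta$. The target $(\delta,r_1\delta,\dots,r_m\delta)$ is then attainable. A strategy with violation $V\le\delta/2$ satisfies $F_i/\phi\le r_i+4V/\delta$, so Corollary 1 applies with an extra factor $O(1/\delta)$.

**Problem 3:** Given $(\lambda,\tau)$, minimize $\sum_i\lambda_iF_i(c)-\tau\phi(c)$.

This covers Sections 2.2 and 2.3, and no tuning is needed. Suppose that the minimax regret of joint learning tends to zero with the sample size. By Theorem 1(b), so does the minimax regret of modular learning. A joint rate $n^{-a}$ gives the modular rate $n^{-a/3}$, up to logarithms. In the setting of Section 2.3, Theorem 3 preserves the rate $n^{-a}$, again up to logarithms.

## 5 Conclusion

We determined how well the linear structure of optimal BDM strategies carries over to learning from finite data. Scores learned in isolation and combined linearly come within a fixed power of the best joint error, for every choice of models and any number of constraints. The optimal power is $2/3$ for constrained problems and $1/3$ for fixed costs. No tuning of the multipliers removes this loss in general.

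## A Appendix (proofs of the theorems)

Put $\gamma=1/(8m)$. We first construct random scores and then remove the randomness with the following lemma, an instance of the fourth moment method [2].

For a finitely supported random variable $S$, let $q^-$ be the smallest value with $\mathbb P(S\le q^-)\ge\gamma$. Let $q^+$ be the largest value with $\mathbb P(S\ge q^+)\ge\gamma$. Write $S'$ for $S$ clipped to $[q^-,q^+]$, and call $\mathbb ES'$ the *clipped mean* of $S$.

**Lemma 1.** *Let $S_1,\dots,S_m$ be independent, with clipped means $s_1,\dots,s_m$. For every $\lambda\in\mathbb R^m$,*

$$\mathbb P\Big(\sum_i\lambda_iS_i\le\sum_i\lambda_is_i\Big)\ge\frac1{64m}.$$

*Proof.* The variable $\zeta_i=S_i'-s_i$ attains its largest absolute value with probability at least $\gamma$. Hence $\mathbb E\zeta_i^4\le(\mathbb E\zeta_i^2)^2/\gamma$. Since $1/\gamma\ge3$, the sum $\zeta=\sum_i\lambda_i\zeta_i$ satisfies the same inequality. Hölder's inequality gives $(\mathbb E|\zeta|)^2\ge\gamma\,\mathbb E\zeta^2$. As $\mathbb E\zeta_-=\mathbb E|\zeta|/2$, Cauchy–Schwarz gives $\mathbb P(\zeta\le0)\ge\gamma/4$.

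The event that $\lambda_iS_i\le\lambda_iS_i'$ for all $i$ has probability at least $1-m\gamma\ge1/2$. Both this event and $\{\zeta\le0\}$ are decreasing in the independent variables $\lambda_iS_i$. By Harris's inequality [10], such events are nonnegatively correlated. Their intersection thus has probability at least $\gamma/8$, and it implies the desired event. $\square$

### A.1 Proof of Theorem 1

Round every function down to the grid $G=\varepsilon\mathbb Z\cap[0,1]$, which has at most $2/\varepsilon$ points. The integrand of (1) is 1-Lipschitz in $h$, so every regret changes by at most $\varepsilon$. From now on the functions are $G$-valued, and the joint learners have expected regret at most $2\varepsilon$.

Put $\beta=(\varepsilon\Lambda)^{1/3}$ for part (a) and $\beta=(\varepsilon/\Lambda)^{1/3}$ for part (b). In both cases $K\beta\ge\varepsilon$. We may assume $\beta\le\gamma$, since otherwise the bounds are trivial. Until the last step, all parameter sets are finite.

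**Construction for one model.** Fix a prior $\pi$, and let $\pi_k$ be the posterior after the first $k$ batches. Set $\pi_k=\pi$ where the posterior is undefined. Given the data, a *rehearsal* is the following simulation.

1. Draw $k$ uniformly from $\{1,\dots,K\}$.
2. Draw $\tilde\theta\sim\pi_k$ and a new batch from $P_{\tilde\theta}$.
3. Update $\pi_k$ with this batch, obtaining a posterior $\tilde\pi$.

Write $A(x)=f_{\tilde\theta}(x)$. Let $u^+(x)$ be the largest $t\in G$ for which $\tilde\pi(f(x)\ge t)<\beta$ has rehearsal probability at most $\gamma$. Let $u^-(x)$ be the smallest $t\in G$ for which $\tilde\pi(f(x)\le t)<\beta$ has rehearsal probability at most $\gamma$. Both exist, and they depend only on $\pi$ and the data. We call $x$ *covered* if $u^-(x)\le f_\theta(x)\le u^+(x)$.

**Claim 1.1.** *If $\theta\sim\pi$, then each $x$ is uncovered with probability at most $9K\beta$.*

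*Proof of the claim.* Put $Z=f_\theta(x)$ and $M_k^t=\pi_k(f(x)\ge t)$. Extend the data by a batch number $K+1$. Let $b_k^t$ be the probability that $M_{k+1}^t<\beta$, given the first $k$ batches. The rehearsal probability in the definition of $u^+$ equals $K^{-1}\sum_{k=1}^Kb_k^t$. Thus $Z>u^+(x)$ implies $\sum_kb_k^Z>\gamma K$.

Given the first $k$ batches, $\theta$ has law $\pi_k$. Hence $\mathbb P(M_k^Z<4\beta)\le4\beta$. Outside these $K$ events, we may replace $b_k^Z$ by $\bar b_k^Z$, where $\bar b_k^t=b_k^t\mathbf 1\{M_k^t\ge4\beta\}$.

Fix $t$ and drop the superscript. If $M_k>0$, the ratio $R=M_{k+1}/M_k$ has conditional mean one. It is below $1/4$ with conditional probability at least $\bar b_k$. Therefore, conditionally on the first $k$ batches,

$$\mathbb E\sqrt R=1-\tfrac12\mathbb E(1-\sqrt R)^2\le1-\bar b_k/8 .$$

So $\sqrt{M_k}\exp(\sum_{j=1}^{k-1}\bar b_j/8)$ is a supermartingale that starts at a value at most one. The event $E=\{\sum_{k=1}^K\bar b_k>\gamma K\}$ is determined by the data, and hence

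$$\mathbb P(Z\ge t,\ E)=\mathbb E[M_{K+1}\mathbf 1_E]\le\mathbb E[\sqrt{M_{K+1}}\,\mathbf 1_E]\le e^{-\gamma K/8}\le\varepsilon^2/4 .$$

Summing over $t\in G$ gives $\mathbb P(Z>u^+(x))\le4K\beta+\varepsilon/2$. The lower endpoint is symmetric, and $\varepsilon\le K\beta$. $\blacksquare$

Let $\rho$ equal $\varepsilon$ plus the supremum, over priors, of the Bayes risk for estimating $f_\theta$ from one batch under squared $L_2(\nu)$ loss. If $\theta\sim\pi$, then $\theta$ and $\tilde\theta$ are conditionally independent draws from $\pi_k$, with $k\ge1$. Hence $\mathbb E\int(f_\theta-A)^2d\nu\le2\rho$. Consider the payoff

$$r(\theta,\pi)=\frac{\mathbb E_\theta\,\nu(\text{uncovered points})}{9K\beta}+\frac{\mathbb E_\theta\int(f_\theta-A)^2d\nu}{2\rho}.$$

Its average over $\theta\sim\pi$ is at most 2 for every $\pi$. Since $\Theta$ is finite, the minimax theorem gives a finitely supported distribution over priors whose expected payoff is at most 3 for every $\theta$. Draw $\pi$ from this distribution. Then, for every fixed $\theta$,

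$$\mathbb E\,\nu(\text{uncovered points})\le27K\beta,\qquad\mathbb E\int(f_\theta-A)^2d\nu\le6\rho.\tag{5}$$

Define the interval

$$I(x)=\big[\min\{u^-(x),A(x)\},\ \max\{u^+(x),A(x)\}\big].$$

Call the rehearsal *good at $x$* if

$$\tilde\pi(f(x)\ge v)\ge\beta\quad\text{and}\quad\tilde\pi(f(x)\le v)\ge\beta\qquad\text{for every }v\in I(x).\tag{6}$$

It suffices to check the upper tails at $u^+(x)$ and $A(x)$, and the lower tails at $u^-(x)$ and $A(x)$. Given $\tilde\pi$, the parameter $\tilde\theta$ has law $\tilde\pi$. Thus a rehearsal fails to be good at $x$ with probability at most $2\gamma+2\beta\le1/(2m)$.

To define the random score at $x$, draw $\pi$ and then draw a rehearsal conditioned on being good at $x$. Return

$$S(x)=A(x)\ \text{ in part (a)},\qquad S(x)=\Big(1-\frac1m\Big)A(x)+\frac1m\operatorname{mid}I(x)\ \text{ in part (b)},\tag{7}$$

where $\operatorname{mid}$ denotes the midpoint. The values lie in a finite set that depends only on $m$ and $\varepsilon$. No other model has been used.

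**Combining the models.** Fix $\theta$, the data, the chosen priors and $(\lambda,\tau)\in\mathcal W$. Run independent unconditioned rehearsals, one per model. At an input $x$, write

$$z_i=\lambda_if_i(x),\qquad a_i=\lambda_iA_i(x).$$

Let $Z_i$ have the law of $f(x)$ under $\tilde\pi_i$, independently over $i$. Write $\tilde{\mathbb E}$ for expectation over these variables. For $J\subseteq\{1,\dots,m\}$ and $i\in J\cup\{0\}$, define

$$H_{J,i}=\sum_{k\in J}\lambda_kZ_k+\sum_{k\notin J,\,k<i}z_k+\sum_{k\notin J,\,k>i}a_k,$$

$$B_{J,i}(t,x)=\min\big\{\tilde{\mathbb E}(H_{J,i}-t)_+,\ \tilde{\mathbb E}(H_{J,i}-t)_-\big\}.$$

**Claim 1.2.** *If $(\lambda,t)$ is $\varepsilon$-learnable, then the rehearsal expectation of $\int B_{J,i}(t,x)\,d\nu$ is at most $2\varepsilon$.*

*Proof of the claim.* Condition on the rehearsals outside $J$ and on the rounds drawn in step 1 of the rehearsals in $J$. Form a parameter vector by taking $\theta_k$ for $k\notin J$ with $k<i$, and $\tilde\theta_k$ for all other $k$. Its coordinates outside $J$ are fixed, and those in $J$ are independent.

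Give the joint learner the rehearsal batches for the models in $J$ and fresh batches for the others. Its expected regret is at most $2\varepsilon$. Given these batches, the weighted sum of the function values at $x$ has the law of $H_{J,i}$. Any decision at $x$ therefore has conditional expected regret at least $B_{J,i}(t,x)$. $\blacksquare$

With $S_i$ computed from the rehearsals by (7), define the pointwise loss

$$e(x)=|h(x)|\,\mathbf 1\Big\{h(x)\Big(\sum_i\lambda_iS_i(x)-\tau\Big)\le0\Big\}.$$

In the next two claims, $x$ is covered in all models and all rehearsals are good at $x$. Then (6) applies to $A_i(x)$, to $f_i(x)$ and to both endpoints of $I_i(x)$.

**Claim 1.3.** *For the scores of part (a),*

$$e(x)\le\varepsilon+\frac{16m^2}{\beta}\sum_{i=1}^m\int_{-1}^1\frac{B_{\{i\},i}(t,x)}{|t-\tau|+\varepsilon}\,dt .$$

*Proof of the claim.* Assume $e(x)>\varepsilon$. Put $T_j=\sum_{k\le j}z_k+\sum_{k>j}a_k\in[-1,1]$. The threshold $\tau$ lies between $T_0$ and $T_m$. Choose $i$ maximizing $w=|z_i-a_i|$. The path $T_0,\dots,T_m$ has length at most $mw$. Hence $\varepsilon<e(x)\le mw$, and every point between $T_{i-1}$ and $T_i$ is within $mw$ of $\tau$.

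By (6), $H_{\{i\},i}$ is at least $\max\{T_{i-1},T_i\}$ with probability at least $\beta$. It is also at most $\min\{T_{i-1},T_i\}$ with probability at least $\beta$. So $B_{\{i\},i}(t,x)\ge\beta w/4$ on the middle half of the segment between these points. The $i$th integral is therefore at least

$$\frac{\beta w^2}{8(mw+\varepsilon)}\ge\frac{\beta w}{16m}\ge\frac{\beta e(x)}{16m^2}.\qquad\blacksquare$$

**Claim 1.4.** *For the scores of part (b),*

$$e(x)\le\frac{8m}{\beta^2}\sum_{j=1}^m\Big(B_{\{j\},0}(\tau,x)+\sum_{1\le i\le m,\ i\ne j}B_{\{i,j\},i}(\tau,x)\Big).$$

*Proof of the claim.* Assume $e=e(x)>0$. Negating $(\lambda,\tau)$ if necessary, we have $h(x)=e$. Write $\lambda_iI_i(x)=[a_i-D_i,\ a_i+U_i]$. Put $U=\sum_iU_i$, $D=\sum_iD_i$ and $T=\sum_ia_i-\tau$. By (7), the wrong decision means that

$$T\le\frac{D-U}{2m}.\tag{8}$$

Since $x$ is covered, $e\le T+U\le U+D$. Put $\mu=e/(8m)$. We first find an index $j$ with

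$$T-D_j\le-\mu\qquad\text{and}\qquad U_j+D_j\ge2\mu.\tag{9}$$

- If $D\ge(U+D)/4$, choose $j$ maximizing $D_j$. Then $D_j\ge D/m\ge2\mu$, and (8) gives $T-D_j\le-D/(2m)\le-\mu$.
- Otherwise $U-D\ge e/2$, so (8) gives $T\le-2\mu$. Choose $j$ maximizing $U_j$. Then $U_j\ge3e/(4m)\ge2\mu$.

Now move all models except $j$ to their true values, one at a time. Put

$$T_i'=T+\sum_{k\le i,\ k\ne j}(z_k-a_k).$$

We have $T_m'+U_j\ge e\ge\mu$. Let $i\ge0$ be the first index with $T_i'+U_j\ge\mu$.

If $i=0$, then (6) and (9) show that $H_{\{j\},0}-\tau$ is at least $\mu$ with probability at least $\beta$, and at most $-\mu$ with probability at least $\beta$. Thus $B_{\{j\},0}(\tau,x)\ge\beta\mu$.

If $i>0$, then $i\ne j$, because $T_j'=T_{j-1}'$. The minimality of $i$ and (9) give $T_{i-1}'-D_j<-\mu$. Consider the events

$$\{\lambda_iZ_i\ge z_i,\ \lambda_jZ_j\ge a_j+U_j\},\qquad\{\lambda_iZ_i\le a_i,\ \lambda_jZ_j\le a_j-D_j\}.$$

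Each has probability at least $\beta^2$. The variable $H_{\{i,j\},i}-\tau$ is at least $\mu$ on the first and at most $-\mu$ on the second. Thus $B_{\{i,j\},i}(\tau,x)\ge\beta^2\mu$. $\blacksquare$

**Integrating the bounds.** Let $\mathcal N$ be the set of inputs uncovered in at least one model. By (5), $\mathbb E\nu(\mathcal N)\le27mK\beta$. Let $\mathcal L(\lambda,\tau)$ be the integral over $x$ of the mean of $e(x)$ under the random scores, for the fixed data and priors. All rehearsals are good at $x$ with probability at least $1/2$. Conditioning on this event therefore at most doubles the expectation of a nonnegative variable.

In part (b), we have $e(x)\le2$ on $\mathcal N$. Claims 1.2 and 1.4 give

$$\mathcal L(\lambda,\tau)\le4\nu(\mathcal N)+32m^3\varepsilon/\beta^2$$

for every pair in $\mathcal W$. With $\beta=(\varepsilon/\Lambda)^{1/3}$, it follows that

$$\mathbb E\max_{\mathcal W}\mathcal L\le Cm^3(\varepsilon\Lambda^2)^{1/3}.\tag{10}$$

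In part (a), we need a better bound on $\mathcal N$. It comes from the identity behind the probing reduction [13]: every $[-1,1]$-valued random variable $H$ satisfies

$$\int_{-1}^1\min\{\mathbb E(H-t)_+,\ \mathbb E(H-t)_-\}\,dt=\tfrac12\operatorname{Var}H .$$

Put any prior on model $i$ and fix the other parameters. Apply the identity to the posterior law of $\sum_k\lambda_kf_k(x)$ after one batch. The Bayes regret is at most $2\varepsilon$ for each $t$. Hence $\lambda_i^2$ times the Bayes risk of model $i$ is at most $8\varepsilon$. This proves $\lambda_i^2\rho_i\le9\varepsilon$ for every $\lambda$ occurring in $\mathcal W$.

On $\mathcal N$, use $e(x)\le\sum_i|\lambda_i|\,|f_i(x)-A_i(x)|$. Outside $\mathcal N$, use Claims 1.2 and 1.3 together with $\int_{-1}^1(|t-\tau|+\varepsilon)^{-1}dt\le2\Lambda$. We obtain

$$\mathbb E\max_{\mathcal W}\mathcal L\le2\varepsilon+\frac{128m^3\varepsilon\Lambda}{\beta}+2\sum_i\Big(\max_{\mathcal W}|\lambda_i|\Big)\,\mathbb E\int_{\mathcal N}|f_i-A_i|\,d\nu .$$

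By Cauchy–Schwarz and (5), each term of the sum is at most $\sqrt{27mK\beta\cdot54\varepsilon}$. With $\beta=(\varepsilon\Lambda)^{1/3}$, this gives

$$\mathbb E\max_{\mathcal W}\mathcal L\le Cm^3(\varepsilon\Lambda)^{2/3}.\tag{11}$$

By Jensen's inequality, (10) and (11) remain valid when the choice of priors is averaged into the laws of the random scores.

**Infinite models.** A random score learner is a measurable map from (data, input) to the probability simplex on a fixed finite set. If $Q$ dominates the model, these maps form a bounded, closed, convex subset of a vector-valued space $L_2(Q^{\otimes K}\otimes\nu)$. This subset is weakly compact. Construct the learner for each finite subset of $\Theta$, and take a weak cluster point as the subsets increase. This choice involves only the one model.

Fix $\theta$ and $\mathcal W$. Learnability passes to submodels, so (10) or (11) holds for all finite submodels that contain $\theta$. With the other learners fixed, $\mathbb E\max_{\mathcal W}\mathcal L$ is convex in the $i$th learner. It is also norm-continuous, because the integrands are bounded and $P_{\theta_i}$ is dominated. It is therefore weakly lower semicontinuous. Passing to the cluster points one model at a time preserves the bound.

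**Deterministic scores.** Let $s_i(x)$ be the clipped mean of the random score $S_i(x)$, given the data. Suppose that $c_{\lambda,\tau}$ makes a wrong decision at $x$. Lemma 1, applied to $\lambda$ or $-\lambda$, shows that $e(x)=|h(x)|$ with probability at least $1/(64m)$. Hence $\operatorname{Reg}_{\lambda,\tau}(c_{\lambda,\tau})\le64m\,\mathcal L(\lambda,\tau)$. Undoing the rounding proves (2) and (3). $\square$

### A.2 Proof of Theorem 2

The input space consists of 200 blocks of equal measure. An input carries its block index $\ell$ and a vector $\omega$ of independent bits, each equal to one with probability $\eta$. An observation of model $i$ is $(X,f_i(X))$ with $X\sim\nu$, together with the side information specified below. The integer $M$ will be large in terms of $N$ and $\eta$, and $[M]=\{1,\dots,M\}$.

**Models for part (a).** Here $\omega\in\{0,1\}^M$, and the input also carries independent uniform variables $\xi,\xi'\in[0,1]$. The parameters are $a',a\in[M]^{200}$. In block $\ell$,

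$$f_1=\frac\xi2+\eta\,\omega_{a'_\ell},\qquad f_2=\begin{cases}(1-\xi)/2&\text{if }\omega_{a_\ell}=1,\\ \xi'/2&\text{otherwise.}\end{cases}$$

Model 1 has no side information. The side information of model 2 is $a$, so its learner knows $f_2$ exactly. Put $\lambda^*=(\frac12,\frac12)$ and $\tau^*=(1+\eta)/4$.

In each block, the joint learner checks whether the labels of model 1 agree with the hypothesis $a'_\ell=a_\ell$. A true hypothesis always passes. A false one passes with probability at most $(1-\eta/200)^n\le\eta^3$. The learner estimates $f_1$ by $\xi/2+\eta\omega_{a_\ell}$ if the check passes, and by $\xi/2$ otherwise. It then uses plug-in strategies.

Fix any $(\lambda,\tau)$. If $\lambda_1=0$ or the hypothesis is true, the block has no regret. Otherwise a wrong decision costs at most $\eta$. After a correct rejection, a wrong decision requires $\omega_{a'_\ell}=1$ and an estimated value of $h$ within $|\lambda_1|\eta$ of zero. The inputs with $\omega_{a'_\ell}=\omega_{a_\ell}=1$ form a fraction $\eta^2$ of the block. Where $\omega_{a_\ell}=0$, the second requirement confines $\xi$ to an interval of length $4\eta$, given $\xi'$. The regret within the block is thus at most $\eta(\eta^2+4\eta^2)$, uniformly in $(\lambda,\tau)$. Including falsely passed checks gives the bound $6\eta^3$.

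**Models for part (b).** Here the bits are indexed by $[M]^2$, and the parameters are $a',a'',a\in([M]^2)^{200}$. In block $\ell$,

$$f_1=\omega_{a'_\ell},\qquad f_2=\omega_{a''_\ell},\qquad f_3=\omega_{a_\ell}.$$

Model 1 reveals the first coordinate of every $a'_\ell$. Model 2 reveals the second coordinate of every $a''_\ell$. Model 3 reveals $a$. Put $\lambda^*=(\frac13,\frac13,\frac13)$ and $\tau^*=\frac23$.

If two of the three indices in a block equal $d$, then $c=1-\omega_d$ has no regret there. If all three differ, then $c=1$ has regret $\eta^3/3$ there. A repeated index must be either $a_\ell$ or the pair formed by the two coordinates revealed by models 1 and 2. The joint learner checks both candidates against the labels of these two models and acts accordingly. Each of the four checks errs with probability at most $\eta^3$. The expected regret is therefore at most $6\eta^3$.

**A hard prior.** Call the unrevealed part of an index its *hidden coordinate*. In (a), this is all of $a'_\ell$. In (b), the hidden coordinates are the second coordinate of $a'_\ell$ and the first coordinate of $a''_\ell$.

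Draw $\sigma\in\{0,1\}^{200}$ and $a$ uniformly and independently. Start with all indices in block $\ell$ equal to $a_\ell$. If $\sigma_\ell=0$, redraw the hidden coordinates in that block uniformly and independently.

Let $E_\ell$ be the part of block $\ell$ where $\omega_{a_\ell}=1$. Its measure is $\eta/200$. Put $\Delta=\eta/4$ in (a) and $\Delta=1/3$ in (b), and let $h$ correspond to $(\lambda^*,\tau^*)$. If $\sigma_\ell=1$, then $h=\Delta$ on $E_\ell$. If $\sigma_\ell=0$, then $h=-\Delta$ on $E_\ell$, except where a bit with a redrawn index equals one. The expected fraction of exceptional inputs is at most $2(\eta+1/M)$, which is at most $1/10$ for large $M$.

Draw independent test points $x_\ell$ from $\nu$ conditioned on $E_\ell$. Let $Y\in\mathbb R^{m\times200}$ be the matrix of scores $s_i(x_\ell)$. Write $\mathbb P_\sigma$ for the law given $\sigma$, and $\mathbb P_0$ for the law given the all-zero pattern.

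**Claim 2.1.** *For every $\sigma$ and every semialgebraic set $\mathcal R\subseteq\mathbb R^{m\times200}$,*

$$\mathbb P_\sigma(Y\in\mathcal R)-\mathbb P_0(Y\in\mathcal R)\to0\quad\text{as }M\to\infty,$$

*uniformly over the score learners.*

*Proof of the claim.* Pass from $\mathbb P_\sigma$ to $\mathbb P_0$ by redrawing one hidden coordinate at a time. There are at most 400 steps. Consider the step for model $i$ and block $\ell$. Let $v'$ be the hidden coordinate, and let $v$ be the corresponding coordinate of $a_\ell$. Before the step $v'=v$. After it, $v'$ is uniform and independent of $v$.

Condition on the test points, on the learners' randomness, and on all index draws other than $v$ and $v'$. Condition also on all training inputs, except the bit vectors of those inputs of model $i$ that fall in block $\ell$. Then $v$ is uniform on the set $\mathcal C$ of values for which $x_\ell\in E_\ell$. The size of $\mathcal C$ has law $1+\operatorname{Bin}(M-1,\eta)$, so it tends to infinity in probability. The rows of $Y$ other than row $i$ form a fixed function $w(v)$ of $v$.

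For $u\in[M]$, let $y_u$ list the entries of the excepted bit vectors at the index that model $i$ would use if its hidden coordinate were $u$. The $y_u$ are independent and identically distributed on a set of at most $2^N$ values. They are independent of $(v,v')$. Write $p_y=\mathbb P(y_u=y)$.

Once the excepted bit vectors are drawn, row $i$ of $Y$ depends on $(v,v')$ only through $y_{v'}$. Let $\mathcal R_y$ be the section of $\mathcal R$ at the row that the learner returns when $y_{v'}=y$. The conditional probabilities of $Y\in\mathcal R$ before and after the step are, respectively,

$$\sum_y\frac{\#\{v\in\mathcal C:y_v=y,\ w(v)\in\mathcal R_y\}}{|\mathcal C|},\qquad\sum_y\frac{\#\{u:y_u=y\}}{M}\cdot\frac{\#\{v\in\mathcal C:w(v)\in\mathcal R_y\}}{|\mathcal C|}.$$

The sections of a fixed semialgebraic set form a class of finite VC dimension [8]. By Sauer's lemma, they induce only polynomially many subsets of $\mathcal C$ through $w$. This family of subsets is fixed before the $y_u$ are drawn. Hoeffding's inequality and a union bound show that both displayed expressions differ from

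$$\sum_yp_y\,\frac{\#\{v\in\mathcal C:w(v)\in\mathcal R_y\}}{|\mathcal C|}$$

by a quantity whose expected absolute value tends to zero. The rate depends only on $N$, $\eta$ and $\mathcal R$. $\blacksquare$

Let $\operatorname{err}(\sigma,Y)$ be the smallest fraction of mistakes with which a halfspace labels the columns of $Y$ by $\sigma$. The set $\{Y:\operatorname{err}(\sigma,Y)<1/4\}$ is semialgebraic by the Tarski–Seidenberg theorem. Halfspaces in $\mathbb R^m$, with $m\le3$, induce at most $201^4$ labelings of 200 points. For a fixed $Y$ and a uniform $\sigma$, Hoeffding's inequality gives

$$\mathbb P\big(\operatorname{err}(\sigma,Y)<1/4\big)\le201^4e^{-25}<0.03 .$$

The same bound holds when $Y$ is drawn from $\mathbb P_0$ independently of $\sigma$. By Claim 2.1, the probability under the hard prior is at most $1/5$ for large $M$. Hence $\mathbb E\operatorname{err}(\sigma,Y)\ge1/5$.

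Fix the parameters and the learned scores. For any halfspace strategy, the fraction of $\bigcup_\ell E_\ell$ on which its rejection decision disagrees with $\sigma$ is at least the mean of $\operatorname{err}(\sigma,Y)$ over the test points. This lower bound does not depend on the halfspace, so it also holds for a mixture chosen by an oracle. Each disagreement at a non-exceptional input costs $\Delta$. The expected regret under the hard prior is therefore at least

$$\eta\Delta\Big(\frac15-\frac1{10}\Big)=\frac{\eta\Delta}{10}.$$

This equals $\eta^2/40$ in (a) and $\eta/30$ in (b). $\square$

### A.3 Proof of Theorem 3

Let $\Theta$ be finite, and draw $\theta$ from a prior $\pi$. For $x\in\mathcal X$ and $t\in[0,1]$, put

$$M_k=\pi_k(f(x)>t),\qquad V_k=M_k(1-M_k).$$

Write $\langle\cdot\rangle$ for the expectation of the integral over $(x,t)$. Both $V_k$ and $\sqrt{V_k}$ are supermartingales.

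Given the first $k$ batches, run the joint learner under the prior $\pi_k\times\pi_k$. Its two fresh batches produce conditionally independent copies $M$ and $M'$ of $M_{k+1}$. The posterior mean of $(f_1(x)-f_2(x))_+$ is $\int_0^1M(1-M')\,dt$, and the negative part is symmetric. A minimum of integrals is at least the integral of the minimum, so

$$\big\langle\min\{M(1-M'),\ M'(1-M)\}\big\rangle\le2\varepsilon.\tag{12}$$

Call round $k$ *calm* at $(x,t)$ if, given the first $k$ batches, the inequalities

$$M_{k+1}\ge M_k/4\qquad\text{and}\qquad1-M_{k+1}\ge(1-M_k)/4$$

hold together with probability at least $1/2$. In a calm round, the minimum in (12) has conditional expectation at least $V_k/64$. Hence, for $k<K$,

$$\langle V_K\mathbf 1\{k\text{ is calm}\}\rangle\le\langle V_k\mathbf 1\{k\text{ is calm}\}\rangle\le128\varepsilon.\tag{13}$$

In a round that is not calm, $0<M_k<1$. The ratios $R=M_{k+1}/M_k$ and $R'=(1-M_{k+1})/(1-M_k)$ have conditional mean one. With probability at least $1/2$, one of them is below $1/4$, and the other is then above one. Therefore, conditionally,

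$$\mathbb E\sqrt{RR'}=1-\tfrac12\mathbb E\big(\sqrt R-\sqrt{R'}\big)^2\le\tfrac{15}{16}.$$

Thus $\sqrt{V_k}\,(16/15)^{d_k}$ is a supermartingale, where $d_k$ counts the rounds before $k$ that are not calm.

Take $K=\lceil32\Lambda\rceil$ in this proof. By (13), the event that at least half of the rounds $0,\dots,K-1$ are calm contributes at most $256\varepsilon$ to $\langle V_K\rangle$. The complementary event contributes at most $(15/16)^{K/2}\le\varepsilon$. The $L_1$ risk of the posterior mean is at most the expected $L_1$ distance between two independent posterior draws, which equals $2\langle V_K\rangle\le514\varepsilon$.

This holds for every prior. The minimax theorem gives a mixture of estimators with risk at most $515\varepsilon$ for every $\theta$. Since the loss is convex, the average of the mixture is a deterministic estimator with the same bound. For infinite $\Theta$, take a weak cluster point over finite subsets, as in Section A.1. Finally, $\operatorname{Reg}_{\lambda,\tau}(c_{\lambda,\tau})\le\sum_i|\lambda_i|\int|s_i-f_i|\,d\nu$ gives the statement about plug-in strategies. $\square$
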